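# On the time delay selected by the stable spline estimator in a step test

Claude

*Autonomous unpublished manuscript*

***Abstract*— The stable spline method treats the time delay of a linear system as a hyper-parameter and selects it by marginal likelihood. We determine the large-sample behaviour of this choice when a step response is sampled at $n$ equispaced instants of a fixed window, in white Gaussian noise. All hyper-parameters are tuned jointly, with delay, decay rate and noise level confined to compact ranges. For a smooth impulse response of relative degree $r$, other than a single exponential, the delay error is $O_P(n^{-3/(7r)})$. For $r\le3$ this rate matches a two-point lower bound, and the likelihood ratio against the true delay is bounded in probability. For $r\ge4$ the estimate is late with probability tending to one, and the log likelihood ratio against the true delay grows like $n^{(r-3)/(7r)}$. A delay is then detected even in systems that have none. If an explicit function of the decay rate has a unique minimizer, we also obtain the limits of the kernel hyper-parameters, the limit law of the error for $r=1,2$, and its exact leading term for $r\ge4$.**

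***Index Terms*— linear system identification; time delay; stable spline kernel; marginal likelihood; relative degree; change-point estimation**

## I. INTRODUCTION

We study the estimation of the dead time of a continuous-time linear system from noisy samples of its step response. The usual approach fits a low-order model with a delay. Neglected lags are then absorbed into an "effective" delay, a well-known consequence of undermodeling [1]. De Nicolao and Pillonetto [2], [3] avoid undermodeling by describing the impulse response as a Gaussian process with the stable spline covariance. In [2] the delay is one of five hyper-parameters chosen by marginal likelihood. It is natural to ask whether this procedure can tell a dead time from a lag.

Three lines of work bear on the question.

- In regularized identification, the asymptotic theory of [4], [5] concerns finite impulse responses of fixed length. Kernels encoding a known delay or relative degree are given in [6], and closed forms for sampled continuous-time data in [7].
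- In spline smoothing, the behaviour of a likelihood-tuned scale factor is known [8], [9], but no delay is present. The Gaussian process delay likelihood of [10] concerns a different problem, the lag between two copies of a random signal.
- In change-point estimation, optimal rates for a jump seen through a convolution are found in [11]. With one order of smoothing and two derivatives away from the jump, the rate is $n^{-3/7}$. A procedure with rate $n^{-1/(2r+1)}$, for a function leaving its baseline like $t^r$, is analyzed in [12]. These estimators are built for the purpose, with bandwidths matched to the singularity.

To our knowledge, neither a rate nor a limit law is available for the delay estimate of [2].

In this paper we show that the answer changes between relative degrees three and four. Up to degree three, the estimate attains the rate of a two-point lower bound without knowing the degree. From degree four on, it is systematically late, and the marginal likelihood rejects the true delay. The cause is not undermodeling, since the hypothesis space contains the true response on the observation window. The determinant in the likelihood rewards a later start, and the delay advances until the step response reaches the noise level of the spline fit.

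Section II describes the estimator and Section III states the results. Section IV gives a variational analysis of the marginal likelihood, borrowing the equivalent-kernel idea of [13], [14] and Dirichlet–Neumann bracketing. Section V treats the dependence on the delay and completes the proofs. An example and conclusions follow.

## II. PRELIMINARIES

A system at rest receives a unit step at time zero. The measurements are
$$y_i=s(t_i-\Delta_0)+\sigma_0\xi_i,\qquad t_i=iT/n,\quad i=1,\dots,n,\tag{1}$$
where the $\xi_i$ are independent standard normal variables. Here $s(t)=\int_0^tf$ for $t\ge0$ and $s(t)=0$ for $t<0$. We assume that $f\in C^\infty[0,\infty)$ has finite relative degree $r\ge1$, that is,
$$s(t)=c_rt^r+O(t^{r+1})\quad(t\downarrow0),\qquad c_r\ne0 .$$
This covers every nonzero strictly proper rational system. Changing the sign of $y$ if necessary, we take $c_r>0$.

The model of [2] is
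$$y_i=\int_0^{(t_i-\Delta)_+}g(t)\,dt+\text{noise},\qquad g(t)=\theta e^{-\beta t}+\tilde g(t).$$
The noise is white Gaussian with variance $\sigma^2$, and $\tilde g$ is an independent zero-mean Gaussian process with covariance $\lambda^2K$, where
$$K(t,t')=W(e^{-\beta t},e^{-\beta t'}),\qquad W(\tau,\tau')=\int_0^1(\tau-u)_+(\tau'-u)_+\,du .$$
Let $\mathcal L$ be minus twice the log marginal likelihood. Hats denote any measurable global minimizer of $\mathcal L$ over
$$\theta\in\mathbb R,\quad\lambda\ge0,\quad\beta\in[\beta_1,\beta_2],\quad\sigma\in[\sigma_1,\sigma_2],\quad\Delta\in[0,\Delta_1].$$
We assume $\beta_1>0$, $0<\sigma_1\le\sigma_0\le\sigma_2$ and $0\le\Delta_0<\Delta_1<T$. The evidence against the true delay is measured by
$$\Lambda_n=\min_{\Delta=\Delta_0}\mathcal L-\min\mathcal L .$$

With $T_0=T-\Delta_0$, define
$$h=(\sigma_0^2T/n)^{1/7},\qquad V(\beta)=\int_0^{T_0}e^{-\beta t/2}dt,$$
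$$J(\beta)=\int_0^{T_0}e^{3\beta t}(f''+\beta f')^2dt+3\beta e^{3\beta T_0}\big(f'(T_0)+\beta f(T_0)\big)^2 .$$
Note that $J(\beta)=0$ exactly when $f$ is a multiple of $e^{-\beta t}$ on $[0,T_0]$. Limits are taken as $n\to\infty$ with the system and $T$ fixed. The letters $c,C$ denote positive constants that do not depend on $n$.

## III. ASYMPTOTICS OF THE ESTIMATED DELAY

The first result gives the rate and locates the transition.

***Proposition 1:*** Assume that $J>0$ on $[\beta_1,\beta_2]$. Then
$$\hat\Delta-\Delta_0=O_P(n^{-3/(7r)}).$$
If $r\le3$, then $\Lambda_n=O_P(1)$. If $r\ge4$, then with probability tending to one
$$c\le n^{3/(7r)}(\hat\Delta-\Delta_0)\le C,\qquad c\le n^{-(r-3)/(7r)}\Lambda_n\le C .$$

Thus, for $r\ge4$, a profile-likelihood confidence set for the delay has coverage tending to zero, even with a threshold of order $\log n$. When $\Delta_0=0$, adding an AIC or BIC penalty for the delay parameter does not prevent the selection of a positive delay.

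The constants are identified next.

***Proposition 2:*** Assume also that $JV^6$ has a unique minimizer $\beta_*$ on $[\beta_1,\beta_2]$, and put
$$\omega_*=\left(\frac{18\,J(\beta_*)}{5\,V(\beta_*)}\right)^{1/7}.$$
Then $\hat\sigma\to\sigma_0$, $\hat\beta\to\beta_*$ and $\hat\lambda^2/h\to\omega_*^6/\beta_*^3$ in probability. Further, let
$$X_n=\frac{c_r(\hat\Delta-\Delta_0)^r}{h^3},\qquad\zeta\sim N\!\left(-\frac{f''(0)+\beta_*f'(0)}{\omega_*^3},\ \frac{5\omega_*}3\right).$$

1. If $r=1$ and $\Delta_0>0$, then $X_n\Rightarrow\zeta$.
2. If $r=2$, or if $r=1$ and $\Delta_0=0$, then $X_n\Rightarrow\max(\zeta,0)$.
3. If $r\ge4$, then $X_n\to\sqrt{5\omega_*/3}$ in probability.

In cases 1 and 2, $\Lambda_n=X_n^2/(2\omega_*)+o_P(1)$. In case 3,
$$\Lambda_n=\frac{10\,r\,\omega_*}{3(2r+1)}\cdot\frac{\hat\Delta-\Delta_0}{h}\,(1+o_P(1)).$$

So for $r\ge4$ the Gaussian variable is replaced by its own standard deviation. For $r=3$ we prove tightness of $X_n$ but no limit law.

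The systems excluded above are the exponentials that the prior preserves. For them the rate is nearly parametric.

***Proposition 3:*** If $J$ vanishes at a point of $[\beta_1,\beta_2]$, then $\hat\Delta-\Delta_0=O_P(n^{-1/2}\log^{7/2}n)$.

A benchmark for these rates comes from Le Cam's two-point argument [15].

***Proposition 4:*** Let $\delta_n=n^{-3/(7r)}$ if $r\le3$, and $\delta_n=n^{-1/(2r+1)}$ if $r\ge4$. For each $\varepsilon>0$ there are $\alpha>0$ and smooth $f_n$ such that the following holds for large $n$. We have $\|f_n-f\|_{C^2[0,T]}\le\varepsilon$, and every delay estimator errs by at least $\alpha\delta_n/2$, with probability at least $1/4$, under one of the systems $(f,\Delta_0)$ and $(f_n,\Delta_0+\alpha\delta_n)$.

*Proof:* Put $\delta=\alpha\delta_n$, with $\alpha\le1$, and $l=\max(n^{-1/7},\delta_n)$. Then $\delta_n^r\le l^3$ and $n\delta_n^{2r}l=1$. Take a smooth $\varphi$ with $\varphi(0)=1$ that vanishes on $[1,\infty)$. Let $f_n$ have step response $s(t+\delta)-s(\delta)\varphi(t/l)$ for $t\ge0$. Then $\|f_n-f\|_{C^2}\le C(\delta+\alpha^r)$.

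The two mean vectors differ by at most $C\delta^r$, in at most $Cnl$ entries. The Kullback–Leibler divergence is therefore at most $C\alpha^{2r}$. For small $\alpha$ the total variation distance is below $1/2$, which gives the claim. ∎

The alternative $f_n$ may have a different relative degree, so the bound concerns estimators that are not told $r$.

For $r\ge4$, the rate $\delta_n$ is reached up to a logarithm by a standard scan. Take the first $t_j$ such that $|y_i+\dots+y_j|>\sigma_2\sqrt{6(j-i+1)\log n}$ for some $i\le j$. By a union bound, with probability tending to one no noise sum exceeds this threshold. The signal sum over $(\Delta_0,\Delta_0+\delta]$ is of order $n\delta^{r+1}$, so the error is $O_P((\log n/n)^{1/(2r+1)})$. Hence $\hat\Delta$ is polynomially suboptimal for $r\ge4$.

## IV. MARGINAL LIKELIHOOD: VARIATIONAL ANALYSIS

### A. Change of scale

Let $\mathcal H_K$ be the reproducing kernel Hilbert space (RKHS) of $K$. Write $g\in\mathcal H_K\oplus\mathrm{span}\{e^{-\beta t}\}$ as $g(t)=\phi(e^{-\beta t})$, with $\phi(0)=0$. The squared norm of its $\mathcal H_K$ component is $\int_0^1\phi''^2$.

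Only the values of $g$ on $[0,T']$, where $T'=T-\Delta$, affect the data. Minimizing over the other values makes $\phi$ a cubic on $[0,e^{-\beta T'}]$ and leaves
$$\beta^{-3}\Big[\int_0^{T'}e^{3\beta t}(g''+\beta g')^2dt+3\beta e^{3\beta T'}(g'+\beta g)(T')^2\Big].\tag{2}$$
In $\mathcal H_K$ itself we also have $\phi'(0)=0$. This adds $\beta e^{3\beta T'}(g'+3\beta g)(T')^2$ inside the bracket.

Put $\gamma=\sigma^2/\lambda^2$ and introduce
$$x_i=\frac{t_i-\Delta_0}h,\quad L=\frac{T_0}h,\quad\eta=\frac T{nh}=\frac{h^6}{\sigma_0^2},\quad z(x)=\frac{s(hx)}{h^3},$$
$$d=\frac{\Delta-\Delta_0}h,\quad\rho=\frac{\sigma_0^2}{\sigma^2},\quad\kappa=\frac{\gamma h\,e^{-3\beta(\Delta-\Delta_0)}}{\sigma_0^2\beta^3},$$
$$b=\beta h,\quad a(x)=\kappa e^{3bx},\quad\omega(x)=a(x)^{-1/6}.$$
Then $y_i/\sigma_0=\sqrt\eta\,z(x_i)+\xi_i$. We use $(d,\kappa,\beta,\rho)$ as coordinates, and write $\mathcal D$ for the range of $d$.

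For an interval $I=(x,x']$ define
$$\|v\|_I^2=\eta\sum_{x_i\in I}v(x_i)^2,\qquad Z_I(v)=\sqrt\eta\sum_{x_i\in I}v(x_i)\xi_i,$$
$$P_I(v)=\int_Ia\,(v'''+bv'')^2+\mathbf 1_{\{x'=L\}}\,3b\,a(L)(v''+bv')(L)^2,$$
$$E_I(v)=\|v\|_I^2+P_I(v).$$
Two arguments indicate the associated bilinear form. An index $x$ stands for $(x,L]$, and no index means that all samples are included. A tilde on $P_x$ or $E_x$ means that $b\,a(L)(v''+3bv')(L)^2$ is added.

Let $\sigma^2\Sigma$ be the covariance of the part of $y$ due to $\tilde g$, and put $D(d)=\log\det(I_n+\Sigma)$. After minimization over $\theta$, the quadratic part of $\mathcal L$ is $\sigma^{-2}$ times the least residual sum of squares penalized by $\gamma$ times (2); see [16, Ch. 1]. Write the candidate step response as $h^3v(x)$. Up to a term free of parameters, $\mathcal L$ becomes
$$\Phi=-n\log\rho+(\rho-1)|\xi|^2+F(d),\qquad F(d)=D(d)+\rho M(d),\tag{3}$$
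$$M(d)=\min_v\big\{\|v-z\|^2-2Z(v-z)+P_d(v)\big\}.\tag{4}$$
The minimum is over $v$ in the Sobolev space $H^3[d,L]$ with $v(d)=0$, extended by zero to the left of $d$.

### B. Bounds on the other hyper-parameters

We use the following consequence of [17, Lemma 1]. If $0\le\Gamma\le I_n$ and $u>0$, then
$$\Pr\big\{|\xi^T\Gamma\xi-\mathrm{tr}\,\Gamma|>2\sqrt{u\,\mathrm{tr}\,\Gamma}+2u\big\}\le2e^{-u}.\tag{5}$$
Let $m=(n/\gamma)^{1/6}\asymp\kappa^{-1/6}/h$, and let $B$ be the value of (4) when $\xi=0$.

***Lemma 5:*** Fix $C_0$. With probability tending to one, all parameter values with $\Phi\le C_0/h$ satisfy
$$m+B+n(\rho-1)^2\le C\big(\max(\Phi,0)+\log n\big).$$

*Proof:* The eigenvalues $\mu_1\ge\mu_2\ge\dots$ of $\Sigma$ are, within constant factors, the min-max values of
$$\frac{\sum_{t_i>\Delta}S(t_i)^2}{\gamma\|S\|^2_{H^3[\Delta,T]}},\qquad S(\Delta)=0 .$$
Split $[\Delta,T]$ into $j\le n$ equal pieces. If $S,S',S''$ vanish at their left ends, then $S^2\le Cj^{-5}\int S'''^2$ on each piece, and each piece contains at most $2n/j$ samples. In the other direction, use the span of one bump per piece. This gives
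$$\mu_j\le C(m/j)^6\ \text{ for all }j,\qquad\mu_j\ge c(m/j)^6\ \text{ for }j\le cn.\tag{6}$$
In particular $D\le Cm$.

Work on the event $\big||\xi|^2-n\big|\le\sqrt{n\log n}$. Since $M\ge-|\xi|^2$, the bound on $\Phi$ implies $D\le Cn$. Then $m\le Cn$ by (6).

Let $\Omega=(I_n+\Sigma)^{-1}$, $\psi_i=\int_0^{(t_i-\Delta)_+}e^{-\beta t}dt$ and $\mathbf z_i=\sqrt\eta\,z(x_i)$. Define $\Gamma$ by
$$I_n-\Gamma=\Omega-\frac{\Omega\psi\psi^T\Omega}{\psi^T\Omega\psi}.$$
Then $0\le\Gamma\le I_n$ and $\mathrm{tr}\,\Gamma=n-\mathrm{tr}\,\Omega+O(1)\le C(m+1)$. Moreover,
$$M=B+2\xi^T(I_n-\Gamma)\mathbf z-\xi^T\Gamma\xi,\qquad B=\mathbf z^T(I_n-\Gamma)\mathbf z .$$
The variable $\xi^T(I_n-\Gamma)\mathbf z$ has variance at most $B$.

For $m\le Cn$, the matrix $\Gamma$ is Lipschitz in $(1/\gamma,\beta,\Delta)$ with a constant polynomial in $n$. Apply (5) and the Gaussian tail bound on a net of polynomial size. With probability tending to one, uniformly,
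$$\Phi\ge\mathcal X+\tfrac12\rho B-|\rho-1|\sqrt{n\log n}-C\sqrt{m\log n}-C\log n,\tag{7}$$
where
$$\mathcal X=\sum_{j=1}^n\chi\Big(\frac\rho{1+\mu_j}\Big),\qquad\chi(u)=u-1-\log u\ge0 .$$

By (6), $\rho/(1+\mu_j)\le1/2$ for $j\le cm$. Hence $\mathcal X\ge cm-C$, and (7) yields $m\le C\sqrt{n\log n}$. Then $\mu_j\le1/n$ for $j\ge n/2$, so also $\mathcal X\ge cn(\rho-1)^2-C$. Average the two lower bounds for $\mathcal X$ and absorb the square roots in (7). ∎

The function $g$ attaining $B$ makes (2) at most $\sigma_0^2B/\gamma$. This bounds $g'+\beta g$, and hence $g-g(0)e^{-\beta t}$, uniformly by $C\sqrt{B/\gamma}$. Therefore
$$\min_\theta\frac1n\sum_i\big(\theta\psi_i-s(t_i-\Delta_0)\big)^2\le\frac{CB(1+m^6)}n.\tag{8}$$

*Proof of Proposition 3:* At the true parameters with $\lambda=0$ we have $\Phi\le0$. By Lemma 5, the right side of (8) at the estimate is $O_P(n^{-1}\log^7n)$.

On $[\Delta_1,T]$, the map $(\theta,\beta,\Delta)\mapsto(\theta/\beta)(1-e^{\beta\Delta}e^{-\beta t})$ is smooth. For $\theta\ne0$ it is injective and has linearly independent partial derivatives. The minimizing $\theta$ in (8) is bounded, so compactness gives consistency. Linearization at the true parameters then gives the rate. ∎

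From now on, assume $J>0$. The choice $d=0$, $\kappa=\rho=1$, $v=z$ gives $\Phi\le C/h$. Lemma 5 therefore applies to the free estimate and to the estimate constrained by $\Delta=\Delta_0$. For both, it gives $|\rho-1|\le Ch^3$, $\kappa\ge c$ and $B\le C/h$.

The right side of (8) is then at most $C(h^6+1/\kappa)$. The left side converges, uniformly in $(\beta,\Delta)$, to a continuous function. This function is positive, since a zero would force $\Delta=\Delta_0$ and $J(\beta)=0$. Hence $\kappa\le C$.

We may thus restrict attention to
$$(\kappa,\beta,\rho)\in\Theta=[\kappa_1,\kappa_2]\times[\beta_1,\beta_2]\times[1-h,1+h],$$
with fixed $0<\kappa_1<\kappa_2<\infty$. Under the assumptions of Proposition 2, we choose them so that $\kappa_1<\omega_*^{-6}<\kappa_2$. **All bounds below are uniform on $\Theta$**, so they apply at data-dependent parameters.

### C. Local kernels and the determinant

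On the observation window, $a\asymp1$ and $|a'|\le Ch$. For $|I|\ge1$, Sobolev's inequalities and the error bound for Riemann sums give
$$\Big|E_I(u,v)-\int_I(uv+au'''v''')\Big|\le Ch\|u\|_{H^3}\|v\|_{H^3},\qquad E_I(v)\asymp\|v\|^2_{H^3(I)}.\tag{9}$$
The same holds for $\tilde E_x$.

Consider the form $\int_0^\infty(uv+\omega^{-6}u'''v''')$ with constant $\omega$. For $j=0,1,2$, the representer of $v\mapsto v^{(j)}(0)$ solves $u^{(6)}=\omega^6u$, so it decays exponentially with all its derivatives. For $j=0$ it is $k_\omega(x)=\omega k(\omega x)$, where
$$k'''+2k''+2k'+k=0,\qquad(k,k',k'')(0)=(2,-2,1).$$
This follows by integration by parts, since $k^{(6)}=k$, $k'''(0)=k^{(4)}(0)=0$ and $k^{(5)}(0)=-1$.

The Fourier transform of $k'''$ has squared modulus $1/(1+\nu^6)$, and $\frac1{2\pi}\int d\nu/(1+\nu^6)=\frac13$. Since $\int(k^2+k'''^2)=k(0)=2$, we get
$$k_\omega(0)=2\omega,\qquad\int_0^\infty k_\omega^2=\frac{5\omega}3,\qquad\int_0^\infty k_\omega'''=-\omega^3.\tag{10}$$
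On the whole line, the representer of $v(0)$ has Fourier transform $1/(1+\omega^{-6}\nu^6)$. It decays exponentially, and its value at zero is $\omega/3$.

***Lemma 6:*** Let $x\le L-1$ and $j\le2$. The representer of $v^{(j)}(x)$ for $E_x$, or for $\tilde E_x$, is within $C(h+e^{-c(L-x)})$ in $H^3$ of the translated half-line representer with $\omega=\omega(x)$. In particular,
$$p(x):=\sup_v\frac{v(x)^2}{E_x(v)}=2\omega(x)+O(h+e^{-c(L-x)}),$$
and the same holds for $\tilde p(x)$, defined with $\tilde E_x$. Also, for $|I|\ge1$ and $x\in I$,
$$\sup_v\frac{v(x)^2}{E_I(v)}=\frac{\omega(x)}3+O\big(h+e^{-c\,\mathrm{dist}(x,\partial I)}\big).\tag{11}$$

*Proof:* Insert the translated half-line or whole-line representer in (9). Since it decays exponentially, freezing $a$ at $x$ costs $O(h)\|v\|_{H^3}$. Extend $v$ beyond the interval with comparable norm; the added tails contribute the exponential terms. The explicit function thus represents the functional up to the stated error, and coercivity transfers this error to the representer. ∎

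Note also that $p\asymp\tilde p\asymp1$, by (9).

***Lemma 7:*** For $d\in\mathcal D$,
$$D(0)-D(d)=2\int_0^d\omega+O\big(h(1+|d|)\big).$$
Moreover, $D(0)=2\int_0^L\omega+O(\log n)$.

*Proof:* For $t,t'\ge\Delta$ we have $K(t-\Delta,t'-\Delta)=e^{3\beta\Delta}K(t,t')$. Hence, for fixed $(\kappa,\beta)$, there is a single Gaussian process $U$ such that, for every $d$, the nonzero block of $\Sigma$ is the covariance of $\sqrt\eta\,(U(x_i)-U(d))$, $x_i>d$.

Take $U(L)\sim N(0,\varsigma)$, independent of $U'$. The squared RKHS norm of $U$ on $[x,L]$ is then $\tilde P_x(v)+v(L)^2/\varsigma$. Let $Y_{>x}$ collect the values $\sqrt\eta\,U(x_i)$, $x_i>x$, each with independent unit Gaussian noise added. Factoring a joint covariance determinant in two ways gives
$$\mathrm{Var}\,U(d)\cdot\det\mathrm{Cov}(Y_{>d}\mid U(d))=\det\mathrm{Cov}(Y_{>d})\cdot\mathrm{Var}(U(d)\mid Y_{>d}).$$
As $\varsigma\to\infty$, the determinant on the left tends to $e^{D(d)}$, and $\mathrm{Var}(U(x)\mid Y_{>x})\to\tilde p(x)$. Also $\mathrm{Var}\,U(d)/\mathrm{Var}\,U(d')\to1$.

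Factor $\det\mathrm{Cov}(Y_{>d})$ by conditioning each sample on the later ones. For $d<d'\le L-1$ we obtain
$$D(d)-D(d')=\sum_{d<x_i\le d'}\log\big(1+\eta\,\tilde p(x_i)\big)+\log\frac{\tilde p(d)}{\tilde p(d')}.$$
Lemma 6 now gives the first claim.

For the second, take $d'=L-1$. If $v,v',v''$ vanish at $L-1$, then $\sup v^2\le C\tilde P_{L-1}(v)$. So the matrix $\Sigma$ at $L-1$ is a positive semidefinite matrix of bounded trace plus one of rank at most two. Its norm is polynomial in $n$, so $D(L-1)=O(\log n)$. ∎

### D. The noise

Let $\Xi\ge1$ be the least number such that $|Z_I(1)|\le\Xi(1+|x|)^{1/4}$ whenever $I\subset[x,x+1]$. Lévy's maximal inequality and a union bound over integers give $\Xi=O_P(1)$. The same inequality gives $\max_{I\subset[-\delta,\delta]}|Z_I(1)|=o_P(1)$ when $\delta\to0$. We use both facts through summation by parts:
$$|Z_I(v)|\le\max_{I'\subset I}|Z_{I'}(1)|\,\Big(\sup_I|v|+\int_I|v'|\Big).\tag{12}$$

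We write $R(d)$ for any remainder such that, for each $\varepsilon>0$, $|R(d)|\le\varepsilon|d|+O_P(1)$ uniformly in $d$ and on $\Theta$. An example is $\Xi^2(1+|d|)^{1/2}$.

Define $N(I)=\max_v\{2Z_I(v)-E_I(v)\}$. Let $N^0(I)$ be the same maximum with $v,v',v''$ vanishing at both ends of $I$.

***Lemma 8:*** Let $I$ be the interval between $0$ and $d$, where $|d|\ge1$ and $-\Delta_0/h\le d\le L$. Then both $N(I)$ and $N^0(I)$ equal $\frac13\int_I\omega+R(d)$.

*Proof:* Each is a quadratic form in $\xi$ with a matrix between $0$ and $I_n$. By (11), the trace for $N(I)$ is $\frac13\int_I\omega+O(1)$. The trace for $N^0(I)$ differs by at most six.

For fixed parameters and integer $d$, (5) bounds the probability of a deviation exceeding $\varepsilon|d|+u$ by $2e^{-c_\varepsilon(|d|+u)}$. This is summable in $d$. By (9), moving $(\kappa,\beta)$ by $\varepsilon$ multiplies $E_I$, and hence $N$ and $N^0$, by $1+O(\varepsilon+h)$. A finite net thus gives uniformity on $\Theta$.

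For general $d$, choose $I'\subset I$ with endpoint $0$, integer length, and $1\le|I\setminus I'|<2$. Then
$$N^0(I')\le N^0(I)\le N(I)\le N(I')+N(I\setminus I').$$
The last term is at most $C\Xi^2(1+|d|)^{1/2}$, by (9) and (12). ∎

## V. DEPENDENCE ON THE DELAY

### A. Delays larger than the true one

For $0\le d\in\mathcal D$, remove the constraint at $d$ and set
$$G(d)=\min_{w\in H^3[d,L]}\big\{\|w\|_d^2-2Z_d(w)+P_d(z+w)\big\}.$$
The minimizer $w_d$ satisfies
$$E_d(w_d,v)=\ell_d(v):=Z_d(v)-P_d(z,v),$$
and the value at any other $w$ is $G(d)+E_d(w-w_d)$. Restoring the constraint gives the exact formula
$$M(d)=\|z\|^2_{(0,d]}+2Z_{(0,d]}(z)+G(d)+\frac{(z(d)+w_d(d))^2}{p(d)}.\tag{13}$$

Put $q=f''+\beta f'$, so that $z'''+bz''=q(hx)$ for $x>0$. One integration by parts gives $|P_d(z,v)|\le C\|v\|_{H^3}$, because $a(x)q(hx)$ has derivative $O(h)$ and $b(z''+bz')(L)$ is bounded. Summing (12) over unit intervals gives $|Z_d(v)|\le C\Xi h^{-3/4}\|v\|_{H^3}$.

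Now $w_d^{(j)}(d)$ is the value of $\ell_d$ at a representer. By Lemma 6, we may replace this representer by its half-line version at cost $O(\Xi h^{1/4})$. Using (12) again, we obtain
$$|w_d^{(j)}(d)|\le C\Xi(1+d)^{1/4},\qquad j=0,1,2,\tag{14}$$
$$w_d(d)=\ell_d\big(k_{\omega(d)}(\cdot-d)\big)+O(\Xi h^{1/4}).\tag{15}$$

***Lemma 9:*** Let $\bar q_d=\sup_{[0,hd]}|q|$ and
$$\Upsilon(d)=\rho\big(\|z\|^2_{(0,d]}+2Z_{(0,d]}(z)\big)-\frac53\int_0^d\omega .$$
Then, for $d\in\mathcal D$,
$$F(d)-F(0)\ge\Upsilon(d)+cz(d)^2-C\bar q_d\,d+R(d)\qquad(d\ge0),$$
$$F(d)-F(0)\le\Upsilon(d)+Cz(d)^2+C\bar q_d\,d+R(d)\qquad(d\ge2).$$

*Proof:* Write $P=P_{(0,d]}(z)\le C\bar q_d^{\,2}d$. For $d\ge2$, dropping the matching conditions at $d$ gives
$$G(0)-G(d)\ge-N-2\sqrt{NP},\qquad N=N((0,d]).$$

For an upper bound, continue $w_d$ to the left of $d$ by its quadratic Taylor polynomial, multiplied by a cutoff that equals one near $d$ and zero near $d-1$. By (12) and (14), the cost on $(d-1,d]\cap(0,d]$ is at most $C\Xi^2(1+d)^{1/2}$. On $(0,d-1]$ use the maximizer defining $N^0=N^0((0,d-1])$. If $d<2$, use zero instead and put $N^0=0$. Then
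$$G(0)-G(d)\le-N^0+2\sqrt{N^0P}+P+R(d).$$

By Lemma 8, both bounds have the form $-\frac13\int_0^d\omega+O(\bar q_d\,d)+R(d)$. Insert them in (13), and use (14) and Lemma 7. ∎

The constant $5/3$ explains the late bias. Postponing the start by one unit saves $2\omega$ in the determinant and loses only $\omega/3$ in fitted noise. This pays until $z^2$ reaches $5\omega/3$, which by (10) and (15) is the limiting variance of the unconstrained fit at its left end.

### B. Delays smaller than the true one

Let $\bar z=z$ on $x\ge0$, and put
$$\bar z(x)=f(0)h^{-2}x+\tfrac12f'(0)h^{-1}x^2\qquad(x<0).$$
Then $\bar z$ is in $H^3$ across zero. For fixed $A$ and large $n$, it is monotone on $[-A,0]$.

***Lemma 10:*** For $d\in\mathcal D$ with $d\le-1$,
$$F(d)-F(0)\ge\frac53\int_d^0\omega+R(d).$$
For fixed $A$ and $d\in\mathcal D\cap[-A,0)$,
$$F(d)-F(0)\ge c_A\,\bar z(d)^2-O_P(1).$$

*Proof:* Write $v=\bar z+w$ and split (4) at zero:
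$$M(d)=G(0)+\min_{v(d)=0}\big\{\mathcal E-2Z_{(d,0]}(v)\big\},\qquad\mathcal E=E_{(d,0]}(v)+E_0(w-w_0).\tag{16}$$
By (13) and (14), $M(0)=G(0)+O_P(1)$. For $d\le-1$, the minimum in (16) is at least $-N((d,0])$. Lemmas 7 and 8 give the first claim.

Now let $-A\le d<0$. By (9) and (14), the values of $w,w',w''$ at zero are bounded by $C(\Xi+\sqrt{\mathcal E})$. On $(d,0]$ we have $w'''+bw''=v'''+bv''-\beta f'(0)$, whose $L^2$ norm is at most $C_A(1+\sqrt{\mathcal E})$. Since $\bar z(d)=-w(d)$ and $\bar z$ is monotone,
$$\|w\|_{C^2[d,0]}+|\bar z(d)|+\sup_{[d,0]}|v|+\int_d^0|v'|\le C_A(\Xi+\sqrt{\mathcal E}).\tag{17}$$
By (12), the expression minimized in (16) is at least $\mathcal E/2-C_A\Xi^2$. A second use of (17), together with Lemma 7, gives the second claim. ∎

### C. Rates

Put $d_n=h^{3/r-1}$. For $d\ge0$ we have
$$\bar z(d)=c_r(d/d_n)^r\big(1+O(h|d|)\big),\tag{18}$$
and this also holds for $d<0$ when $r\le2$.

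*Proof of Proposition 1:* At the joint estimate, $\hat d$ minimizes $F$ with the other coordinates fixed. Moreover, $\Lambda_n$ is at least the value of $F(0)-\min F$ at the constrained estimate of $(\kappa,\beta,\rho)$, and at most its value at the free estimate. It therefore suffices to study the minimizers of $F$, and $F(0)-\min F$, uniformly on $\Theta$.

For each $\varepsilon>0$, the exponential martingale inequality gives
$$2|Z_{(0,d]}(z)|\le\varepsilon\|z\|^2_{(0,d]}+O_P(1)\tag{19}$$
uniformly in $d$. Since $s(t)\ge ct^r$ near zero, we also have $\|z\|^2_{(0,d]}\ge cd\,(d/d_n)^{2r}$ for $1\le d\in\mathcal D$. Lemmas 9 and 10 now show that every $d$ with $F(d)\le F(0)$ satisfies
$$-O_P(1)\le d\le Cd_n+O_P(1).$$

Let $r\le3$. Then $d_n\le1$ for large $n$, so $\hat d=O_P(1)$. The same lemmas give $\bar z(\hat d)=O_P(1)$ and $F(0)-\min F=O_P(1)$. It follows that $\hat d=O_P(d_n)$, directly for $r=3$ and by (18) for $r\le2$. Since $hd_n=h^{3/r}\asymp n^{-3/(7r)}$, this is the claim.

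Let $r\ge4$. Then $d_n\to\infty$, $hd_n\to0$ and $q(0)=0$. With $\omega=\kappa^{-1/6}$, Lemma 9, (18) and (19) give
$$\frac{F(ud_n)-F(0)}{d_n}\ge\frac{c_r^2u^{2r+1}}{2r+1}-\frac{5\omega}3u+o_P(1),$$
uniformly for bounded $u\ge0$. Equality holds, up to $o_P(1)$, when $ud_n\ge2$. By Lemma 10, negative $d$ lower $F$ by at most $O_P(1)$.

The function on the right has a unique minimizer $u_\omega$, determined by $c_ru_\omega^r=\sqrt{5\omega/3}$. Hence
$$\frac{\hat d}{d_n}=u_\omega+o_P(1),\qquad\frac{F(0)-\min F}{d_n}=\frac{10\,r\,\omega}{3(2r+1)}\,u_\omega+o_P(1).\tag{20}$$
On $\Theta$, $\omega$ is bounded above and away from zero. As $d_n\asymp n^{(r-3)/(7r)}$, the proof is complete. ∎

### D. Limit laws

For $r\le2$ a finer expansion is needed.

***Lemma 11:*** Let $r\le2$ and fix $A$. Uniformly for $d\in\mathcal D$ with $|d|\le Ad_n$,
$$M(d)=G(0)+\frac{(\bar z(d)+w_0(0))^2}{p(0)}+o_P(1).$$

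*Proof:* Here $d\to0$, while the size and the total variation of $\bar z$ between $0$ and $d$ stay bounded.

*Case $d<0$.* In (16), take $w$ on $[0,L]$ to be $w_0$ plus $\alpha$ times the representer of evaluation at zero. Continue it to $[d,0]$ by its quadratic Taylor polynomial. The condition $w(d)=-\bar z(d)$ gives
$$\alpha=-\frac{\bar z(d)+w_0(0)}{p(0)}+o_P(1).$$
We have $E_0(w-w_0)=\alpha^2p(0)$. On $(d,0]$, the functions $v$ and $v'''+bv''$ and the variation of $v$ are $O_P(1)$, so the other terms in (16) are $o_P(1)$. This proves the upper bound.

By the proof of Lemma 10, the actual minimizer therefore has $\mathcal E=O_P(1)$. By (12) and (17), it satisfies $Z_{(d,0]}(v)=o_P(1)$ and $w(0)=-\bar z(d)+o_P(1)$. The lower bound follows from $\mathcal E\ge(w(0)-w_0(0))^2/p(0)$.

*Case $d\ge0$.* The first two terms of (13) are $o_P(1)$. Lemma 6 gives $p(d)=p(0)+o(1)$, and (12) and (15) give $w_d(d)=w_0(0)+o_P(1)$. It remains to bound
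$$G(0)-G(d)=\min_w\big\{\mathcal E'-2Z_{(0,d]}(w)\big\},$$
$$\mathcal E'=\|w\|^2_{(0,d]}+P_{(0,d]}(z+w)+E_d(w-w_d).$$
The Taylor continuation of $w_d$ shows that this minimum is at most $o_P(1)$. As in (17), every $w$ satisfies $\|w\|_{C^2[0,d]}\le C(\Xi+\sqrt{\mathcal E'})$. So the minimized expression is at least $\mathcal E'-o_P(1)(\Xi+\sqrt{\mathcal E'})\ge-o_P(1)$. ∎

*Proof of Proposition 2:* We have $G(0)=P_0(z)-E_0(w_0)$, where
$$P_0(z)=\kappa J(\beta)/h,\qquad\sqrt{E_0(w_0)}=\sqrt{N((0,L])}+O(1).$$
Also $\int_0^L\omega=\kappa^{-1/6}V(\beta)/h$. The proof of Proposition 1 shows that $F(0)-\min F=O_P(1+d_n)=o_P(1/h)$. Lemmas 7 and 8 therefore give
$$h\min_dF=\kappa J(\beta)+\tfrac53\kappa^{-1/6}V(\beta)+o_P(1).$$
For fixed $\beta$, the leading term is least at $\kappa^{-7/6}=18J/(5V)$, and its least value is a constant multiple of $(JV^6)^{1/7}$. Hence $(\hat\kappa,\hat\beta)\to(\omega_*^{-6},\beta_*)$ in probability. The same expansion holds for $hF(0)$, so the constrained estimates have the same limit.

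Since $\hat\rho\to1$ and $\lambda^2/h=e^{-3\beta(\Delta-\Delta_0)}/(\rho\kappa\beta^3)$, the limits of the hyper-parameters follow. Case 3 then follows from (20).

Let $r\le2$. At either estimate, (10), (12) and (15) give $w_0(0)=-\zeta_n+o_P(1)$, where
$$\zeta_n=-Z_0(k_{\omega_*})-\frac{f''(0)+\beta_*f'(0)}{\omega_*^3}\ \Rightarrow\ \zeta .$$
By Lemmas 6, 7 and 11, uniformly for $|d|\le Ad_n$,
$$F(d)-F(0)=\frac{\big(c_r(d/d_n)^r-\zeta_n\big)^2-\zeta_n^2}{2\omega_*}+o_P(1).$$
We already know that $\hat d/d_n$ is tight. As $A$ grows, the admissible values of $c_r(d/d_n)^r$ fill $\mathbb R$ in case 1 and $[0,\infty)$ in case 2. Thus $X_n$ is, up to $o_P(1)$, the point of this set nearest to $\zeta_n$. At both estimates, $F(0)-\min F=X_n^2/(2\omega_*)+o_P(1)$, which gives the expansion of $\Lambda_n$. ∎

## VI. EXAMPLE: A CASCADE OF EQUAL LAGS

Consider $r$ unit lags in series with no dead time. Then $f(t)=t^{r-1}e^{-t}/(r-1)!$, $c_r=1/r!$ and $\Delta_0=0$. For $r\ge2$ we have $J>0$.

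With two or three lags, the evidence $\Lambda_n$ for a positive delay is bounded in probability. With four lags, $\hat\Delta$ is of exact order $n^{-3/28}$ and $\Lambda_n$ is of exact order $n^{1/28}$. Under the uniqueness condition of Proposition 2, which holds in particular when $\beta$ is fixed in advance,
$$\hat\Delta=(960\,\omega_*)^{1/8}h^{3/4}\,(1+o_P(1)),\qquad\Lambda_n=\frac{40}{27}\,\frac{\omega_*\hat\Delta}{h}\,(1+o_P(1)).$$

These exponents are small, and we make no claim about accuracy at a given sample size. The loss relative to Proposition 4 is only $n^{1/252}$ here. The main consequences of the transition are the fixed sign of the error and the failure of likelihood-based inference on the delay.

## VII. CONCLUSIONS

In a densely sampled step test, the stable spline marginal likelihood estimates the delay consistently for every smooth response of finite relative degree. Apart from the exponentials preserved by the prior, the error is $O_P(n^{-3/(7r)})$. For $r\le3$ this matches the two-point lower bound. For $r\ge4$, the estimate settles where the step response reaches the standard deviation of the spline fit at its left end, and the true delay is rejected with growing evidence. The limit law at $r=3$ and the extension to inputs with several jumps remain open.
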